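# Multi-Consensus Approximation of Matching and Vertex Cover in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximum matching and minimum vertex cover on a deterministic machine with read-only input and logarithmic working memory. For every fixed $\epsilon>0$, we compute a $(1-\epsilon)$-approximate maximum weight matching and a $(2+\epsilon)$-approximate minimum weight vertex cover of an arbitrary graph. The first result settles the problem, left open by Datta, Kulkarni and Mukherjee (2016), of whether matching in general graphs has a logspace approximation scheme. To our knowledge, no constant factor was known for either problem in space $o(\log^2N)$ on inputs of length $N$. The method comes from decentralized optimization. We simulate a network with one agent for each seed of a hash family, and keep the agents in agreement by multi-consensus and gradient tracking. Each iteration then needs a constant number of communication rounds, and each round costs a constant number of bits of memory.

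**Keywords:** logarithmic space, maximum matching, vertex cover, multi-consensus, gradient tracking

## 1. Introduction

In this paper, we study matching and covering problems when the input can be read repeatedly but very little can be stored. The input is a hypergraph $(V,E)$ whose edges have at most $r$ vertices, so that $r=2$ gives a graph. The two problems are

$$
\max_{x\in\{0,1\}^E}\Big\{\sum_e x_e:\ \sum_{e\ni v}x_e\le1\ \ \forall v\Big\}
\qquad\text{and}\qquad
\min_{y\in\{0,1\}^V}\Big\{\sum_v y_v:\ \sum_{v\in e}y_v\ge1\ \ \forall e\Big\}.
$$

Their feasible solutions are called *matchings* and *covers*. They model assignment, set packing, hitting set and many vertex deletion problems. We look for deterministic approximation algorithms that use $O(\log N)$ bits on inputs of length $N$, a setting studied systematically by Tantau (2007).

Known small-space methods fall into two classes. The first simulates a parallel algorithm, such as that of Luby (1986), by recursive recomputation. There are logarithmically many iterations, and each keeps a vertex name or a counter in memory, so the space is $O(\log^2N)$. The second class achieves logarithmic space, but either restricts the graph or accepts a polynomial approximation factor (Datta et al., 2016; Biswas et al., 2021).

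Two questions remain from this work. First, Datta et al. (2016) gave a logspace approximation scheme for matching in bounded-degree and planar graphs, and left general graphs open, including the bipartite case. Second, the best logspace factor we know for vertex cover in general graphs is $O(|V|^\epsilon)$ (Biswas et al., 2021), whereas the greedy algorithm achieves $2$ with linear memory. It has been unclear whether any constant is attainable.

We resolve both questions with an algorithm called `Mucover`. It builds on the main idea of Ye, Luo, Zhou and Zhang (2023): with multi-consensus and gradient tracking, a network can imitate a centralized method using a number of rounds per iteration that does not depend on the final accuracy. Our contributions are the following.

1. We give a deterministic logspace approximation scheme for maximum matching in all graphs. It also handles arbitrary positive integer weights.
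2. We give a deterministic logspace $(r+\epsilon)$-approximation for minimum weight cover. Under the Unique Games Conjecture, no polynomial-time algorithm achieves $r-\epsilon$ (Khot and Regev, 2008).
3. We use tracking as a derandomization tool. It lets one pairwise independent hash function serve for logarithmically many adaptive sampling steps, with constant extra space per step.

## 2. Related Work

We begin with parallel methods. Luby (1986) placed maximal independent set, and hence maximal matching, in $\mathsf{NC}^2$. This gives factor $r$ for both problems in space $O(\log^2N)$. Fischer et al. (1993) and Hougardy and Vinkemeier (2006) obtained parallel approximation schemes for unweighted and weighted matching by applying many short augmentations at once. We use their approach to pass from a constant factor to $1-\epsilon$.

A second line works directly with space bounds. Tables 1 and 2 include the results of Datta et al. (2016) and Biswas et al. (2021). More recently, Agarwala and Mertz (2025) solved bipartite matching exactly in catalytic logspace. That model provides an additional writable tape of polynomial length, which our algorithms do not have.

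| Method | Factor | Space | Graphs |
|---|---|---|---|
| Luby (1986) | $1/2$ | $O(\log^2N)$ | all |
| Hougardy and Vinkemeier (2006) | $1-\epsilon$ | $\mathrm{polylog}\,N$ | all, weighted |
| Kapralov et al. (2020), randomized | constant, size only | $O(\log^2N)$ | all |
| Datta et al. (2016) | $1-\epsilon$ | $O(\log N)$ | sparse classes |
| **Theorem 3** | $1-\epsilon$ | $O(\log N)$ | **all, weighted** |

*Table 1: Maximum matching in graphs, for fixed $\epsilon$.*

| Method | Factor | Space | Inputs |
|---|---|---|---|
| Luby (1986) | $r$ | $O(\log^2N)$ | all |
| Biswas et al. (2021) | $O(\lvert V\rvert^\epsilon)$ | $O(\log N)$ | all |
| Biswas et al. (2021) | $2$ | $O(\Delta\log N)$ | graphs of degree $\Delta$ |
| **Theorem 3** | $r+\epsilon$ | $O(\log N)$ | **all, weighted** |

*Table 2: Minimum cover, for fixed $r$ and $\epsilon$.*

Sampling methods are the closest to ours. Lattanzi et al. (2011) showed that covering a random sample of the edges leaves a sparse graph. Kapralov et al. (2020) simulate a peeling process locally and discard most neighbors by cheap tests before applying expensive ones. Ghaffari (2022) gave a local algorithm for maximal independent set with polynomial dependence on the degree. We borrow both the sparsification principle and the use of cheap tests first. These algorithms are randomized and do not give logarithmic space.

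Two further tools come from space-bounded derandomization. Moving between seeds along an expander goes back at least to Impagliazzo et al. (1994). Traversing an implicitly defined graph in place, while storing only the label of the return edge, is taken from Reingold (2008).

Finally, multi-consensus appears in Jakovetić et al. (2014), and tracking in Zhu and Martínez (2010) and Di Lorenzo and Scutari (2016). Ye et al. (2023) combined them so that the disagreement between agents is a small multiple of the progress of the method. In their analysis, convexity is needed only for the average objective, and local smoothness enters only through a logarithm. A logarithm of this kind also appears in the lower bound of Yarmoshik and Klimenko (2026). Our update (4) is the tracking step of `ProxMudag` from Ye et al. (2023), applied to indicator vectors of partial covers.

## 3. Preliminaries

The machine has a read-only input and a write-only output. Space means the length of its work tape. We use two standard facts. Sums and comparisons of binary integers are computable in logarithmic space. Also, a composition of $I$ maps, each computable in space $O(\log N)$, is computable in space $O(I\log N)$ if all intermediate results have length bounded by a fixed polynomial in $N$.

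We fix $r\ge2$, and hidden constants may depend on $r$. Edges are nonempty and may be repeated. We assume $E\neq\emptyset$ and name the edges $0,\dots,|E|-1$. For $F\subseteq E$, we write $V(F)$ for the union of its edges. The degree of $v$ in $F$ is the number of edges of $F$ containing $v$. We set

$$
\delta=\frac1{6r},\qquad \gamma=\frac1{6144r^3},\qquad B=624r^3,\qquad B_j=8^{2^j}B\quad(j\ge0). \tag{1}
$$

Let $p$ be the least prime with $p\ge\max\{|E|,16rB\}$, which trial division finds in logarithmic space. Let $T=\lceil\log_2p\rceil=O(\log N)$. We use the following definitions throughout.

- An *agent* is a pair $\sigma=(a,b)\in\mathbb Z_p^2$. The symbols $\mathbb E$ and $\Pr$ refer to a uniformly chosen agent.
- Agent $\sigma$ has the hash function $h_\sigma(e)=(ae+b)\bmod p$. Its values at distinct edges are uniform on $\{0,\dots,p-1\}$ and pairwise independent.
- Its *sample* at time $t$ is $E_t^\sigma=\{e:h_\sigma(e)<2^t\}$. Each edge is sampled with probability $\pi_t=\min\{1,2^t/p\}$, and $E_T^\sigma=E$.

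For the topology of the network, take the four bijections sending $(a,b)$ to

$$
(a+2b,\,b),\qquad(a+2b+1,\,b),\qquad(a,\,b+2a),\qquad(a,\,b+2a+1),
$$

together with their inverses. They define an $8$-regular multigraph on $\mathbb Z_p^2$ whose second largest adjacency eigenvalue is at most $5\sqrt2$ (Gabber and Galil, 1981; see Hoory et al., 2006, Theorem 8.2). Add eight copies of the identity to obtain maps $\phi_1,\dots,\phi_{16}$, and define the weight matrix by

$$
(Wx)(\sigma)=\frac1{16}\sum_{i=1}^{16}x(\phi_i(\sigma)).
$$

Then $W$ is symmetric, $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$, and $\lambda_2(W)<0.95$. This gives the following property.

**Proposition 1.** *Let $\rho=0.95^K$. If $x$ has mean $\bar x$, then $W^Kx$ has mean $\bar x$ and $\mathbb E(W^Kx-\bar x)^2\le\rho^2\,\mathbb E(x-\bar x)^2$.*

We choose the least $K$ for which

$$
\rho=0.95^K\le\gamma\delta/2. \tag{2}
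$$

Thus $K=O(\log r)$, independently of the input.

## 4. Multi-Consensus Matching and Covering

### 4.1 Algorithms and Main Ideas

Each agent maintains a growing vertex set $D_t^\sigma$, with $D_t^\sigma=\emptyset$ for $t\le0$. We write

$$
g_t(\sigma,v)=\mathbf 1\{v\in D_t^\sigma\},\qquad q_t(v)=\mathbb E\,g_t(\sigma,v).
$$

The matrices $g_t$ and $s_t$ have one row per agent and one column per vertex.

> **Algorithm 1: Mucover**
>
> 1. Set $s_0=0$.
> 2. For $t=0,\dots,T$, every agent $\sigma$ computes $(F_t^\sigma,O_t^\sigma)=\mathrm{Filter}(t,\sigma)$, and the agents update
> $$D_{t+1}^\sigma=D_t^\sigma\cup V(F_t^\sigma)\cup O_t^\sigma\cup\{v:s_t(\sigma,v)\ge2\delta\}, \tag{3}$$
> $$s_{t+1}=W^K(s_t+g_{t+1}-g_t). \tag{4}$$
> 3. Agent $\sigma$ outputs $D^\sigma=D_{T+1}^\sigma$ and $F^\sigma=\bigcup_{t=0}^TF_t^\sigma$.

> **Algorithm 2: Filter$(t,\sigma)$**
>
> 1. Set $J=\lceil\log_2(t+1)\rceil$ and $H_{J+1}=E_t^\sigma$.
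> 2. For $j=J,J-1,\dots,0$:
>    - let $G_j$ be the set of edges of $H_{j+1}$ disjoint from $D_{t+1-2^j}^\sigma$;
>    - let $U_j$ be the set of vertices of degree greater than $B_j$ in $G_j$;
>    - let $H_j$ be the set of edges of $G_j$ disjoint from $U_j$.
> 3. Output $F_t^\sigma=H_0$ and $O_t^\sigma=\bigcup_{j=0}^JU_j$.

An agent doubles its sampling rate at each iteration, selects sampled edges that are still uncovered, and covers their vertices. To recompute such a process in small space, the machine must move along an edge and return without storing a vertex name. This is cheap when degrees are small. Algorithm 2 enforces degree $2^{O(k)}$ at the point where it consults a cover that is $k$ iterations old. Vertices exceeding the bound are said to *overflow*, and they are added to the cover.

The difficulty is to make overflows rare. The set $D_t^\sigma$ depends on the same hash function that generates the sample, so pairwise independence says nothing directly about the edges it leaves uncovered.

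A centralized method would avoid this problem by removing $v$ from all agents once $q_t(v)$ reaches a threshold. The edges that survive this rule do not depend on $\sigma$, and we will show that there are few of them. However, computing $q_t(v)$ directly requires a loop over all agents. Its counter stays in memory during the recursive calls, which again costs $\Theta(\log N)$ bits per iteration.

We replace $q_t$ by the tracking variable $s_t$. In (4), the indicator matrix $g_t$ takes the place of the local gradients. Recomputing a neighbor's message requires remembering only which of the sixteen links was used, so $K$ rounds cost $O(K)$ bits. Since (4) is driven by the increments of $g_t$, the squared consensus errors over all iterations add up to a small multiple of the average cover size.

### 4.2 Main Results

**Theorem 2.** *With the parameters (1) and (2), every set $D^\sigma$ produced by Algorithm 1 is a cover, every $F^\sigma$ has maximum degree at most $8B$, and*

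$$
\mathbb E|D^\sigma|\le24r^2\,\mathbb E|F^\sigma|.
$$

*Given $\sigma$, both sets are computable in space $O(\log N)$. Consequently, for every $\epsilon\in(0,1]$, a matching $M$ and a cover $C$ satisfying*

$$
|C|\le(r+\epsilon)|M|
$$

*are computable deterministically in space $O(\log(2/\epsilon)\log N)$.*

Every cover is at least as large as every matching. Hence $M$ and $C$ are both within a factor $r+\epsilon$ of optimal.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and let weights be positive integers written in binary. The following are computable deterministically in space $O(\log N)$:*

*(a) a matching of an arbitrary simple graph whose weight is at least $1-\epsilon$ times the maximum;*

*(b) a cover of a hypergraph with edges of size at most $r$ whose weight is at most $r+\epsilon$ times the minimum.*

**Remark 4.** The hidden constant in Theorem 3(a) depends on $\epsilon$. Space $O(\log(N/\epsilon))$ for all $\epsilon$ would give exact matching in logarithmic space. That would imply $\mathsf L=\mathsf{NL}$, because bipartite matching is $\mathsf{NL}$-hard (Chandra et al., 1984).

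**Remark 5.** Theorem 3(b) applies to every vertex deletion problem defined by finitely many forbidden induced subgraphs, since their occurrences can be listed in logarithmic space. For example, it gives factor $3+\epsilon$ for cluster vertex deletion and for feedback vertex set in tournaments.

**Remark 6.** We do not use Nesterov's momentum, the third ingredient of Ye et al. (2023), because our outer method already has $O(\log N)$ iterations. For fixed $\epsilon$ the running time is polynomial, but its exponent is large. We have not optimized the constants.

## 5. Approximation and Space Analysis

This section shows how the agents approximate the centralized removal rule and then proves Theorem 2. The longer proofs are in Appendix B, and Theorem 3 is proved in Appendix C. We measure all errors against

$$
Q=\mathbb E|D^\sigma|=\sum_vq_{T+1}(v).
$$

Let $\tau(v)$ be the first $t\le T+1$ with $q_t(v)\ge3\delta$, and set $\tau(v)=\infty$ if there is none.

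**Lemma 7.** *For $0\le t\le T$, the set $D_{t+1}^\sigma$ meets every edge of $E_t^\sigma$. In particular, $D^\sigma$ is a cover and $Q\ge1$. The set $F^\sigma$ has maximum degree at most $8B$. Moreover, $\mathbb E\,s_t(\sigma,v)=q_t(v)$ for all $t$ and $v$.*

**Proof.** An edge of $E_t^\sigma$ discarded by Algorithm 2 meets $D_t^\sigma\cup O_t^\sigma$, and every other edge belongs to $F_t^\sigma$. The covering claim follows from (3).

For $j\le J$, the set $H_j$ has maximum degree at most $B_j$. Hence $F_t^\sigma$ has maximum degree at most $B_0=8B$. It avoids $D_t^\sigma$, which contains the vertices of all previously selected edges. The same degree bound therefore holds for $F^\sigma$.

The last claim follows by induction from (4) and Proposition 1. ∎

The next lemma describes the effect of tracking. Consensus enlarges the cover by at most a constant factor. Once enough agents cover a vertex, the others follow at a linear rate.

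**Lemma 8.** *Let $f(v)=\Pr\big[v\in V(F^\sigma)\cup\bigcup_tO_t^\sigma\big]$. Then*

$$
q_{T+1}(v)\le12r\,f(v), \tag{5}
$$

$$
1-q_t(v)\le2\gamma^{\,t-\tau(v)}\qquad\text{for }\tau(v)\le t\le T+1. \tag{6}
$$

We then consider the edges that survive the centralized rule,

$$
L_t=\{e\in E:\ q_{t+1}(v)<3\delta\text{ for all }v\in e\},\qquad0\le t\le T.
$$

These sets are defined by averages, so they do not depend on the agent. Pairwise independence is enough to bound their sizes.

**Lemma 9.** *It holds that $\sum_{t=0}^T\pi_t|L_t|\le12rQ$.*

An edge that contributes to an overflow either survived the centralized rule until recently, or contains a vertex that the agent has been slow to cover. Lemma 9 controls the first case and (6) controls the second.

**Lemma 10.** *It holds that $\sum_{t=0}^T\mathbb E|O_t^\sigma|\le Q/(24r)$.*

The last lemma turns the constant number of rounds per iteration into a space bound.

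**Lemma 11.** *Given $\sigma$, membership in $D^\sigma$ and in $F^\sigma$ is decidable in space $O(\log N)$.*

**Proof of Theorem 2.** Summing (5) over the vertices and applying Lemma 10 gives

$$
Q\le12r\Big(r\,\mathbb E|F^\sigma|+\frac Q{24r}\Big)=12r^2\,\mathbb E|F^\sigma|+\frac Q2.
$$

Thus $Q\le24r^2\,\mathbb E|F^\sigma|$. Lemmas 7 and 11 give the other claims about Algorithm 1.

By trying all agents, we find in logarithmic space one with $|D^\sigma|\le24r^2|F^\sigma|$. Lemma 12 in Appendix A extracts a matching of size at least $|F^\sigma|/(64rB)$. We therefore have a logspace procedure returning a matching $M'$ and a cover $C'$ with

$$
|C'|\le\beta|M'|,\qquad\beta=1536r^3B.
$$

On an empty edge set, it returns two empty sets.

Let $\mathcal E_0=E$. Apply the procedure to $\mathcal E_i$ to obtain $(M_i,C_i)$, and let $\mathcal E_{i+1}$ consist of the edges of $\mathcal E_i$ disjoint from $V(M_i)$. Write $\nu_i$ for the maximum matching size of $\mathcal E_i$. Then $\nu_i\le|C_i|\le\beta|M_i|$. Any matching of $\mathcal E_{i+1}$ can be added to $M_i$, so

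$$
\nu_{i+1}\le\nu_i-|M_i|\le(1-1/\beta)\nu_i.
$$

Take $I=\lceil\beta\ln(\beta^2/\epsilon)\rceil$, and set $M=\bigcup_{i<I}M_i$ and $C=V(M)\cup C_I$. Then $M$ is a matching, $C$ is a cover, and

$$
|C_I|\le\beta\nu_I\le\beta e^{-I/\beta}\nu_0\le\beta^2e^{-I/\beta}|M_0|\le\epsilon|M|.
$$

Hence $|C|\le(r+\epsilon)|M|$. The computation composes $O(I)$ logspace maps whose outputs consist of the input and lists of its edges and vertices. It uses space $O(I\log N)$. ∎

## 6. Conclusion

We have shown that maximum weight matching has a deterministic logspace approximation scheme in all graphs, and that minimum weight cover can be approximated within $r+\epsilon$ in the same space. The argument treats the seeds of a hash family as agents of a decentralized method. Multi-consensus and tracking keep their states close enough to a seed-independent state for pairwise independence to suffice.

Our method does not produce an exactly maximal matching in logarithmic space. Driving the residual matching size to zero takes logarithmically many applications of Algorithm 1. Whether these applications can share one consensus process remains open.

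## Appendix A. Useful Lemmas

**Lemma 12.** *If $F\subseteq E$ has maximum degree at most $8B$, then a matching $M\subseteq F$ with $|M|\ge|F|/(64rB)$ is computable in space $O(\log N)$.*

**Proof.** For a seed $\sigma'$, mark $e\in F$ if $h_{\sigma'}(e)<\lfloor p/(16rB)\rfloor$. Since $p\ge16rB$, the marking probability $\pi$ lies in $[1/(32rB),1/(16rB)]$. Keep the marked edges that meet no other marked edge.

Each edge meets at most $8rB$ others. By pairwise independence, it is kept with probability at least $\pi-8rB\pi^2\ge\pi/2$. Trying all seeds finds a matching of the required size. ∎

The next lemma uses Theorem 2 and is needed only for Theorem 3. Separating weight classes in this way is standard; see, for example, Gupta and Peng (2013).

**Lemma 13.** *There is a constant $\kappa_r$ such that, in an edge-weighted hypergraph with edges of size at most $r$, a matching of weight at least $\mathrm{OPT}/\kappa_r$ is computable in space $O(\log N)$.*

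**Proof.** Let class $i$ contain the edges with weight in $[2^i,2^{i+1})$. Apply Theorem 2 with $\epsilon=1$ to each class separately, obtaining matchings $M_i$. Their total weight is at least $\mathrm{OPT}/(2(r+1))$.

Let $d=\lceil\log_2(4r+1)\rceil$. Choose the residue of $i$ modulo $d$ with the largest total weight, and let $U$ be the union of the corresponding matchings. Delete every edge of $U$ that meets an edge of $U$ from a higher class.

An edge of class $i$ meets at most $r$ edges of each lower matching. The weight deleted because of it is therefore at most

$$
\sum_{l\ge1}r\,2^{i-ld+1}=\frac{2^{i+1}r}{2^d-1}\le2^{i-1},
$$

which is at most half its own weight. The remaining edges form a matching of weight at least $w(U)/2$. Thus $\kappa_r=4d(r+1)$ suffices. Each $M_i$ can be recomputed independently when needed, so the space is logarithmic. ∎

## Appendix B. Proof of Lemmas in Section 5

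### B.1 Proof of Lemma 8

Fix $v$ and omit it from the notation. Let $z_t=\mathbb E(s_t-q_t)^2$, so that $z_0=0$. The increment $g_{t+1}-g_t$ takes values in $\{0,1\}$, so its variance is at most $q_{t+1}-q_t$. Proposition 1 and (4) give

$$
z_{t+1}\le2\rho^2(z_t+q_{t+1}-q_t). \tag{7}
$$

Summing (7) and using $2\rho^2\le1/2$, we obtain

$$
\sum_{t=0}^{t'}z_t\le4\rho^2q_{t'}\qquad(0\le t'\le T+1). \tag{8}
$$

We first prove (5). Let $t'$ be the first time with $q_{t'}>\delta$, or $T+1$ if there is none. For $t<t'$, Chebyshev's inequality gives $\Pr[s_t\ge2\delta]\le z_t/\delta^2$. By (3), (8) and (2),

$$
q_{t'}\le f+\sum_{t<t'}\frac{z_t}{\delta^2}\le f+\frac{4\rho^2}{\delta^2}q_{t'}\le f+\frac{q_{t'}}2.
$$

Hence $q_{t'}\le2f$. If $t'=T+1$, this proves (5). Otherwise, $q_{T+1}\le1<q_{t'}/\delta\le12rf$.

We next prove (6). Put $u_t=1-q_t$. For $\tau\le t\le T$ we have $q_t\ge3\delta$, and an agent that has not covered $v$ at time $t+1$ must have $s_t<2\delta$. Chebyshev's inequality and (7) yield the entrywise inequality

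$$
\begin{bmatrix}u_{t+1}\\z_{t+1}\end{bmatrix}
\le
\begin{bmatrix}0&\delta^{-2}\\2\rho^2&2\rho^2\end{bmatrix}
\begin{bmatrix}u_t\\z_t\end{bmatrix}.
$$

Let $\lambda=2/(\gamma\delta^2)\ge2$. By (2), $2\rho^2\lambda\le\gamma$. Therefore

$$
u_{t+1}+\lambda z_{t+1}\le\frac{\gamma\lambda}2z_t+\gamma(u_t+z_t)\le\gamma(u_t+\lambda z_t).
$$

By (8), $u_\tau+\lambda z_\tau\le1+4\rho^2\lambda\le2$. Iterating proves (6). ∎

### B.2 Proof of Lemma 9

The sets $L_t$ decrease with $t$. For $e\in L_0$, let $t(e)$ be the last time with $e\in L_{t(e)}$, and define

$$
Z_e(\sigma)=\mathbf 1\{h_\sigma(e)<2^{t(e)}\},\qquad X=\sum_{e\in L_0}\pi_{t(e)}=\mathbb E\sum_{e\in L_0}Z_e.
$$

The numbers $t(e)$ do not depend on $\sigma$, so the variables $Z_e$ are pairwise independent. Also, $\sum_{t\le l}\pi_t\le3\pi_l$ for every $l\le T$. It follows that

$$
\sum_{t=0}^T\pi_t|L_t|\le3X. \tag{9}
$$

Let $Y_v=\sum_{e\in L_0,\,e\ni v}Z_e$ and $y_v=\mathbb EY_v$. Then $\operatorname{Var}Y_v\le y_v$ and $\sum_vy_v\le rX$.

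Let $i(v)$ be the last index in $\{0,\dots,T+1\}$ with $q_{i(v)}(v)<3\delta$. Let $A_v$ be the event $v\in D_{i(v)}^\sigma$, and write $\alpha_v=\Pr[A_v]$. Then $\alpha_v<3\delta$ and $\sum_v\alpha_v\le Q$.

Suppose $Z_e(\sigma)=1$. By Lemma 7, some $v\in e$ belongs to $D_{t(e)+1}^\sigma$. Since $e\in L_{t(e)}$, we have $t(e)+1\le i(v)$, so $A_v$ occurs. Thus $\sum_eZ_e\le\sum_v\mathbf 1_{A_v}Y_v$ for every agent.

Taking expectations and applying the Cauchy–Schwarz inequality twice gives

$$
\begin{aligned}
X&\le\sum_v\Big(\alpha_vy_v+\mathbb E\big[\mathbf 1_{A_v}(Y_v-y_v)\big]\Big)\\
&\le3\delta rX+\sum_v\sqrt{\alpha_vy_v}
\ \le\ \frac X2+\sqrt{rQX}.
\end{aligned}
$$

Hence $X\le4rQ$, and (9) completes the proof. ∎

### B.3 Proof of Lemma 10

Fix $j\ge0$ and put $k=2^j$. Write $G_{t,j}$ and $U_{t,j}$ for the sets constructed by $\mathrm{Filter}(t,\sigma)$. Take them to be empty if that call has no level $j$. We bound $\sum_t\mathbb E|G_{t,j}|$ in three parts.

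*Early iterations.* For $t<2k$, we have $\mathbb E|G_{t,j}|\le\pi_t|E|\le2^t$. These iterations contribute at most $4^k$.

*Edges of $L_{t-2k}$.* For $t\ge2k$, the expected number of these edges in $E_t^\sigma$ is

$$
\pi_t|L_{t-2k}|\le4^k\pi_{t-2k}|L_{t-2k}|.
$$

By Lemma 9, they contribute at most $4^k\cdot12rQ$ over all $t$.

*Remaining edges.* Let $t\ge2k$. Then $j+1\le J$, so $G_{t,j}\subseteq H_{j+1}$ has maximum degree at most $B_{j+1}=8^kB_j$. An edge of $G_{t,j}\setminus L_{t-2k}$ contains a vertex $v$ with

$$
\tau(v)\le t+1-2k\qquad\text{and}\qquad v\notin D_{t+1-k}^\sigma.
$$

For fixed $v$, inequality (6) gives

$$
\sum_{t=\tau(v)+2k-1}^{T}\Pr\big[v\notin D_{t+1-k}^\sigma\big]\le\frac{2\gamma^k}{1-\gamma}\le4\gamma^k.
$$

At most $Q/(3\delta)=2rQ$ vertices have finite $\tau(v)$. The remaining edges therefore contribute at most $8rQ(8\gamma)^kB_j$.

Counting incidences gives $|U_{t,j}|\le r|G_{t,j}|/B_j$. Since $Q\ge1$ and $B_j=8^kB$, the three bounds imply

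$$
\sum_t\mathbb E|U_{t,j}|\le\frac{13r^2Q}{B}\,2^{-k}+8r^2Q(8\gamma)^k.
$$

Finally, sum over $k=1,2,4,\dots$ and use (1):

$$
\sum_t\mathbb E|O_t^\sigma|\le\Big(\frac{13r^2}B+128r^2\gamma\Big)Q=\frac Q{48r}+\frac Q{48r}=\frac{Q}{24r}.\qquad∎
$$

### B.4 Proof of Lemma 11

**Memory layout.** The machine has global registers for one vertex $v$, one agent $\sigma$ and one time index. It also has a scratch area of $O(\log N)$ bits, whose contents are never needed across a recursive call. All other variables are kept on a stack in self-delimiting frames.

The procedure $\mathrm{Member}(t)$ decides whether $v\in D_t^\sigma$ and restores all registers before returning. The time argument is passed in the time register: a caller subtracts an offset and adds it back afterwards. For $t\le0$, the answer is immediate. Let $S(t)$ be the largest stack usage of $\mathrm{Member}(t')$ over $t'\le t$, with $S(t)=0$ for $t\le0$.

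We implement $\mathrm{Member}(t+1)$ by testing the four sets in (3), and show that

$$
S(t+1)\le\max_{1\le k\le t+1}\{ck+S(t+1-k)\} \tag{10}
$$

for a constant $c$ depending only on $r$.

**Moving in the filtered hypergraphs.** Fix $t$ and $\sigma$, and use the notation of Algorithm 2. Order the edges at each vertex by name, and order the vertices of each edge by name. A *port* of $H_j$ at $v$ is a pair $(i,\ell)$ designating the $\ell$-th vertex of the $i$-th edge of $H_j$ at $v$. For $j\le J$, a port occupies $O(\log B_j)=O(2^j)$ bits.

For each $j\le J$, we construct two procedures.

- $\mathrm{Full}_j$ decides whether $v\in U_j$.
- $\mathrm{Move}_j(i,\ell)$ reports failure and changes nothing if $(i,\ell)$ is not a port of $H_j$ at $v$. Otherwise, it replaces $v$ by the designated vertex. It returns the port at the new vertex that designates the same edge and the old vertex.

Calling $\mathrm{Move}_j$ on the returned port restores $v$.

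At level $J$, we have $D_{t+1-2^J}^\sigma=\emptyset$, so $G_J=E_t^\sigma$. Both procedures can be evaluated directly from the input and the hash function in the scratch area. They make no recursive calls.

For $j<J$, we use $\mathrm{Move}_{j+1}$ as follows.

1. To test whether the $i$-th edge of $H_{j+1}$ at $v$ belongs to $G_j$, visit each of its vertices in turn. At each one, store the return port, call $\mathrm{Member}(t+1-2^j)$, and move back. Accept if the edge exists and all answers are negative.
2. To evaluate $\mathrm{Full}_j$, count the indices $i\le B_{j+1}$ accepted by test 1, and compare the count with $B_j$.
3. To test whether the $i$-th edge of $H_{j+1}$ at $v$ belongs to $H_j$, first apply test 1. Then visit each of its vertices, check that $\mathrm{Full}_j$ is false there, and move back.
4. To evaluate $\mathrm{Move}_j(i,\ell)$, find the $i$-th index $i_1$ accepted by test 3, and call $\mathrm{Move}_{j+1}(i_1,\ell)$. Report failure if either operation fails. Otherwise, let $(i_2,\ell')$ be the returned port. At the new vertex, count the number $i'$ of indices at most $i_2$ accepted by test 3, and return $(i',\ell')$.

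Step 4 is correct because $H_j\subseteq H_{j+1}$ and both are ordered by edge name.

These four routines are nested to constant depth. Together they store a constant number of ports and counters, each of $O(2^j)$ bits. They never put a vertex name on the stack.

Let $R_j$ bound the stack usage of the level-$j$ procedures. For a constant $c_1$, we have

$$
R_J\le c_12^J,\qquad R_j\le c_12^j+\max\{R_{j+1},\,S(t+1-2^j)\}\quad(j<J).
$$

Summing the geometric series gives

$$
R_j\le\max_{j\le l\le J}\{2c_12^l+S(t+1-2^l)\}. \tag{11}
$$

For $l<J$, the term in (11) has the form required in (10), with $k=2^l$. For $l=J$, it has that form with $k=t+1$, because $2^J<2(t+1)$.

We test $v\in V(F_t^\sigma)$ by calling $\mathrm{Move}_0(1,1)$ and moving back if it succeeds. We test $v\in O_t^\sigma$ by calling $\mathrm{Full}_j$ for $j=0,\dots,J$. The counter $j$ takes $O(2^j)$ bits, which (11) absorbs after increasing the constant. The test $v\in D_t^\sigma$ is one call to $\mathrm{Member}(t)$.

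**Evaluating the tracking variable.** Unrolling (4) gives

$$
s_t=\sum_{k=1}^tW^{Kk}(g_{t+1-k}-g_{t-k}). \tag{12}
$$

We evaluate its $(\sigma,v)$ entry exactly, adding the terms in increasing order of $k$.

For term $k$, enumerate all words of length $Kk$ over $\{1,\dots,16\}$. For each word, apply the corresponding maps $\phi_i$ to the agent register, and call $\mathrm{Member}(t+1-k)$ and $\mathrm{Member}(t-k)$. Then restore the register by applying the inverse maps in reverse order. Add the difference of the two answers, divided by $16^{Kk}$, to an accumulator.

During term $k$, the accumulator is a multiple of $16^{-Kk}$ in $[0,k]$. The accumulator, the word and the counter $k$ therefore occupy $O(Kk)=O(k)$ bits. The recursive calls use at most $S(t+1-k)$ further bits. After the last term, we compare the accumulator with $2\delta$. This proves (10).

**Total space.** Induction on (10) gives $S(t)\le ct$. Hence $\mathrm{Member}(T+1)$ decides membership in $D^\sigma$ in space $O(\log N)$.

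Finally, $e\in F_t^\sigma$ exactly when $e\in E_t^\sigma$ and $e$ is disjoint from $D_t^\sigma\cup O_t^\sigma$. An outer loop over $t$ and the vertices of $e$ thus decides membership in $F^\sigma$ with $O(\log N)$ additional bits. ∎

## Appendix C. Proof of Theorem 3

### C.1 Weighted Matching

Let $k=\lceil2/\epsilon\rceil$ and $r=6k$. For a matching $M$ of the input graph, an *augmentation* is an edge set $A$ spanning at most $r$ vertices such that $M\triangle A$ is a matching and the gain $w(M\triangle A)-w(M)$ is positive. Vertex-disjoint augmentations can be applied together, and their gains add.

Form a hypergraph with one edge $V(A)$ for each augmentation $A$, weighted by its gain. Since $r$ is constant, this hypergraph has polynomial size and can be listed in logarithmic space. One *phase* applies Lemma 13 to it and performs the selected augmentations.

Let $M^*$ be an optimal matching, and suppose $w(M)<(1-\epsilon)w(M^*)$. The components of $M\triangle M^*$ are alternating paths and cycles. Along each component, divide the edges of $M^*$ into consecutive groups of $k$, with fewer than $k$ left over. Delete a lightest edge from each complete group. The resulting matching $M'\subseteq M^*$ satisfies $w(M')\ge(1-1/k)w(M^*)$.

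A component of $M\triangle M'$ contains at most $3(k-1)$ edges of $M'$, namely parts of at most two complete groups and the leftover edges. It therefore has at most $6k$ vertices. Each component can be applied to $M$ separately, and their gains sum to

$$
w(M')-w(M)\ge\frac\epsilon2\,w(M^*).
$$

The components with positive gain form a matching of at least this weight in the hypergraph of augmentations. By Lemma 13, the phase gains at least $\epsilon\,w(M^*)/(2\kappa_r)$.

No phase decreases the weight. Starting from the empty matching, $\lceil2\kappa_r/\epsilon\rceil$ phases therefore reach weight at least $(1-\epsilon)w(M^*)$. This is a composition of a constant number of logspace maps. ∎

### C.2 Weighted Cover

Let $n=|V|$, fix a positive rational $\eta\le\epsilon/(r+2)$, and let $C^*$ be an optimal cover. We try every vertex $u$ as a guess for a heaviest vertex of $C^*$. Remove all vertices heavier than $u$ from $V$ and from the edges, and discard the guess if an edge becomes empty.

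Let $\theta$ be the largest number of the form $2^i$, with $i\in\mathbb Z$, that is at most $\eta w(u)/n$. Give each remaining vertex the weight $w'(v)=\lceil w(v)/\theta\rceil$, which is at most $2n/\eta+1$. Replace $v$ by $w'(v)$ copies. Replace each edge by all edges obtained by choosing one copy of each of its vertices. The resulting unweighted hypergraph has polynomial size and is computable in logarithmic space.

Apply Theorem 2 with accuracy $\eta$ to obtain a cover $C'$. Let $C$ contain the vertices all of whose copies belong to $C'$. Then $C$ is a cover of the original hypergraph. Otherwise, some edge would have a copy outside $C'$ for each of its remaining vertices, and these copies would form an uncovered edge.

For a correct guess, the copies of $C^*$ form a cover, so $|C'|\le(r+\eta)w'(C^*)$. Since $n\theta\le\eta w(u)\le\eta w(C^*)$, we obtain

$$
w(C)\le\theta|C'|\le(r+\eta)\big(w(C^*)+n\theta\big)\le(r+\eta)(1+\eta)w(C^*)\le(r+\epsilon)w(C^*).
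$$

We output the lightest cover found over all guesses. ∎
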